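# GR(1) Is the Boundary of Reinforcement Learning for Realizable LTL Objectives under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that only finitary formulas of linear temporal logic (LTL) are PAC-learnable in Markov decision processes. Later work recovered guarantees for all of LTL, either by assuming a lower bound on transition probabilities or by asking only for convergence. Both remedies assume that the agent sees the state. We determine what can be learned when the agent sees the propositions but not the state, and some policy satisfies the formula with probability one. A formula is learnable in this setting if and only if it defines a GR(1) property. For such formulas, an algorithm with no knowledge of the dynamics settles on a finite controller that succeeds with probability exactly one. For every other formula there is a fixed transition graph on which the task is always achievable, yet for almost all transition probabilities every policy that a given algorithm ever outputs has value zero. We also determine the sample complexity of non-finitary GR(1) formulas when a lower bound on transition probabilities is known. It is polynomial in the number of states with a generative model, and doubly exponential without one.

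## 1 Introduction

A reinforcement-learning agent is given an objective and must find out by experiment how to meet it. When the objective is an LTL formula, the agent should maximize the probability that its infinite trajectory satisfies the formula.

**Observing the Environment.** An agent can often sense the events that its specification mentions, such as reaching a goal or hitting a wall, without sensing everything that causes them. We model this by a finite partially observable Markov decision process (POMDP) whose observations determine the atomic propositions.

**Realizable Objectives.** Specifications are usually written to be met. We call a formula *realizable* in an environment if some policy satisfies it with probability one, and we ask when the agent can learn to meet it.

### 1.1 Trouble with Hidden State

Yang et al. [2022] showed that a formula is PAC-learnable in MDPs exactly when it lies in the lowest class of the temporal hierarchy; see also Alur et al. [2021]. Their counterexamples are realizable. The obstacle is a transition too rare to be sampled.

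There are two established ways around this obstacle. Side information, such as a lower bound on nonzero transition probabilities, restores PAC guarantees [Brázdil et al., 2014; Voloshin et al., 2022; Perez et al., 2024]. It also makes almost-sure reachability certifiable [Akshay et al., 2026]. Without side information, optimal policies can still be learned in the limit [Le et al., 2024]. Both routes cover all of LTL, so the hierarchy appears to play no further role. All of these results assume full observability.

**Our Results.** With hidden state, both routes stop at the same class. That class is GR(1), the fragment widely used in reactive synthesis [Piterman et al., 2006]. For example, $\mathsf{FG}\,\mathit{up}$ and $\mathsf{GF}\,\mathit{goal}$ are each learnable, but their conjunction is not. The new obstacle involves no rare transition, and unlimited data does not remove it.

### 1.2 Implications for Relevant and Future Work

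The closest earlier results concern planning in a known POMDP.

- When propositions may be hidden, almost-sure satisfaction is decidable for Büchi objectives and undecidable for co-Büchi objectives. It can also depend on the numerical probabilities [Baier et al., 2012; Chatterjee et al., 2010]. Our controller combines two ideas from these works: randomize over actions that preserve winning, and try to reach a surely safe set.
- The existence of a finite-memory almost-sure policy is decidable [Chatterjee et al., 2016]. We identify the formulas for which finite memory loses nothing when propositions are observed.
- Belly et al. [2025] study *weakly revealing* POMDPs, in which the state itself becomes known infinitely often. They find that priorities $\{0,1,2\}$ are decidable and priorities $\{1,2,3\}$ are not. We obtain the same boundary for learning, formula by formula, without requiring that the state ever be revealed.

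### 1.3 Contributions

- A proof that learnability, sufficiency of finite memory, and decidability of realizability each hold exactly for GR(1) (Theorem 1).
- A polynomial sample bound with a generative model, and matching doubly exponential bounds without one (Theorem 2).
- The exact boundary when either of our two assumptions is removed (Theorems 3 and 4).

## 2 Preliminaries: Reinforcement Learning

### 2.1 Markov Processes

A *POMDP* $\mathcal M=(S,A,O,P,s_0,\mathrm{obs})$ has finite sets of states, actions and observations, a transition function $P:S\times A\to\Delta(S)$, an initial state $s_0$, and a map $\mathrm{obs}:S\to O$. Observation noise can be made part of the state. The *graph* of $\mathcal M$ is the same tuple with $P$ replaced by its support. We say that $\mathcal M$ has *floor* $p$ if every nonzero transition probability is at least $p$.

A *pure policy* is a map $\sigma:O^+\to A$. We write $\sigma_h$ for its continuation after history $h$. A *policy* is a distribution over pure policies. By Kuhn's theorem, this covers all randomized history-dependent behavior.

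A *controller* is a policy with finite memory. Its memory and the current observation determine a nonempty set of pairs (action, next memory), from which it draws uniformly. There are countably many controllers. A controller and a POMDP induce a finite Markov chain. Such a chain almost surely enters a bottom strongly connected component (BSCC) and visits each of its states infinitely often.

### 2.2 Objective

A labeling $\mathcal L:O\to 2^\Pi$ turns a run into an infinite word. For a formula $\phi$, let $V^\pi_{\mathcal M}$ be the probability that this word satisfies $\phi$ under policy $\pi$. The policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the supremum, and *winning* if its value is $1$. Thus $\phi$ is realizable when a winning policy exists.

### 2.3 Learning Algorithms

Every algorithm knows $A$, $O$, $\mathcal L$ and $\phi$.

- A *reinforcement-learning algorithm* takes actions, sees observations, and may reset to $s_0$.
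- A *generative-model algorithm* also knows $S$, $s_0$ and $\mathrm{obs}$. It may choose any $(s,a)$ and see a state drawn from $P(s,a)$.

The second kind can simulate the first. After each sample, an algorithm outputs a policy, as a measurable function of its random seed and its finite transcript. The output policy sees only observations. It may keep adapting while it runs.

**Definition 1.** A formula is *PAC-learnable with a floor* on a class of POMDPs if some algorithm does the following. Given $n,p,\epsilon,\delta$, it draws a number of samples bounded in terms of its inputs. On every member of the class with at most $n$ states and floor $p$, it outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.

Constants in asymptotic notation may depend on $\phi$.

## 3 Linear Temporal Logic Objectives

### 3.1 The Hierarchy and GR(1)

We use the classes of Manna and Pnueli [1990], understood as classes of languages. Recurrence and Persistence are recognized by deterministic Büchi and co-Büchi automata, respectively. Both contain Safety and Guarantee, whose intersection is Finitary.

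**Definition 2.** A formula is in *GR(1)* if its language is recognized by a deterministic automaton whose states have colors in $\{0,1,2\}$, where a run is accepting when the largest color seen infinitely often is even.

These languages are the unions of a Recurrence language and a Persistence language, which Manna and Pnueli call *simple reactivity*. They include all formulas $\bigwedge_i\mathsf{GF}a_i\to\bigwedge_j\mathsf{GF}b_j$.

We use two known facts. A *loop* of a deterministic Muller automaton is the set of states on a reachable closed path.

**Fact 1** [Landweber, 1969; Wagner, 1979]. *Fix a deterministic Muller automaton for $\phi$. If $\phi\notin$ GR(1), there are loops $R_0\subseteq R_1\subseteq R_2$ with $R_1$ accepting and $R_0,R_2$ rejecting. If $\phi\notin$ Recurrence, there are loops $R_1\subseteq R_2$ with $R_1$ accepting and $R_2$ rejecting.*

In the first case, pick a state of $R_0$. Let $u$ be a nonempty word leading to it, and let $v_i$ label a closed path from it that visits exactly $R_i$. For every sequence $z_1,z_2,\ldots$ in $\{v_0,v_1,v_2\}$,
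$$u z_1z_2\cdots\models\phi\iff v_1\text{ is used infinitely often and }v_2\text{ finitely often.}\tag{1}$$

**Fact 2** [Yang et al., 2022]. *If $\phi\notin$ Safety, there are finite words $w_a,w_b,w_c,w_d$ such that $\phi$ rejects $w_aw_b^\omega$ and accepts $w_aw_b^iw_cw_d^\omega$ for all $i$. If $\phi\notin$ Guarantee, the same holds with acceptance and rejection exchanged.*

In our counterexamples, we let each observation *spell* a nonempty word instead of a letter. To obtain an ordinary POMDP, replace each state by a deterministic chain that emits the word, shows the position in the chain, and ignores actions until its last state. This preserves values and floors, and multiplies the size by a constant. Each new sample can be simulated from at most one old sample.

### 3.2 Intuition of the Problem

To satisfy $\mathsf{GF}\,\mathit{goal}\lor\mathsf{FG}\,\neg\mathit{bad}$, the agent can guess a hidden state from which it knows how to avoid $\mathit{bad}$. If the observations refute the guess, it explores and guesses again. Any positive chance of success suffices when it is repeated, so only the graph matters.

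To satisfy $\mathsf{GF}\,\mathit{goal}\land\mathsf{FG}\,\neg\mathit{bad}$, the agent must keep reaching the goal while taking a finite total risk. We build an environment in which lowering the risk requires more and more digits of an unknown real number. Training supplies only finitely many digits, and the agent cannot collect the rest during execution without incurring the risk.

## 4 Learnability of Realizable LTL Objectives

**Theorem 1.** *For an LTL formula $\phi$, the following are equivalent.*

- **(a)** *$\phi\in$ GR(1).*
- **(b)** *Some reinforcement-learning algorithm almost surely settles on one winning controller in every POMDP where $\phi$ is realizable. It needs neither $n$ nor $p$.*
- **(c)** *$\phi$ is PAC-learnable with a floor on the POMDPs where it is realizable. Either kind of algorithm may be meant.*
- **(d)** *Some generative-model algorithm has a positive probability of ever outputting a policy of positive value, in every POMDP where $\phi$ is realizable.*
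- **(e)** *Whenever $\phi$ is realizable, some controller is winning.*
- **(f)** *Realizability of $\phi$ is decidable for POMDPs with rational probabilities.*

*Moreover, for each $\phi\notin$ GR(1) there is a graph on which $\phi$ is realizable for every choice of transition probabilities, and which has the following property. For any algorithm and Lebesgue-almost every choice of probabilities, almost surely all policies that the algorithm outputs have value $0$.*

### 4.1 Proof of Theorem 1: Forward Direction

Let $\phi\notin$ GR(1). We construct the graph, show that $\phi$ is always realizable on it, and show that each policy has positive value only on a null set of parameters.

#### POMDP Family

The states $\mathit{init}$, $\mathit{start}$, $\mathit{goal}$ and $\mathit{bad}$ have their own observations. All remaining states are *hidden* and share one observation. They are:

- four *tracks* $D_1,D_2,G_1,G_2$ and an idle state $I$;
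- two coins $X,Y$ and two results $H,T$;
- the states of a deterministic finite automaton, the *checker*.

The state $\mathit{init}$ is initial and spells $u$. The states $\mathit{goal}$ and $\mathit{bad}$ spell $v_1$ and $v_2$, and all others spell $v_0$. Every action moves $\mathit{init}$, $\mathit{goal}$ and $\mathit{bad}$ to $\mathit{start}$. In the table, $t$ ranges over tracks and $Z$ over coins.

| Action | Effect |
|---|---|
| $\mathsf{toss}$ | $\mathit{start}$ goes to $D_1,D_2,G_1$ or the checker's initial state, with probabilities $\mu_1,\dots,\mu_4$. $X$ goes to $H$ with probability $x$, else to $T$. $Y$ goes to $H$ with probability $y$, else to $T$. |
| $\mathsf{load}(t,Z)$ | $t$ goes to $Z$. |
| $\mathsf{store}(t)$ | $H$ goes to $t$. $T$ goes to $G_2$ if $t=G_1$, and to $I$ otherwise. |
| $\mathsf{end}$ | $G_2$ goes to $\mathit{goal}$. $D_1$, $D_2$ and rejecting checker states go to $\mathit{bad}$. Other hidden states go to $\mathit{start}$. |

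Checker states read every action except $\mathsf{end}$. All unspecified transitions are self-loops. Hence $\mu,x,y$ are the only free probabilities on this graph. Routing several tracks through a shared coin is a device of Fijalkow et al. [2014].

Let $[t,Z]$ denote the action word $\mathsf{load}(t,Z)\,\mathsf{toss}\,\mathsf{store}(t)$, and put
$$U_X=[D_1,X][D_1,X][G_2,X][G_1,X],\qquad U_Y=[D_2,Y][D_2,Y][G_2,Y][G_1,Y].$$
The checker accepts $\{U_X,U_Y\}^*$.

A *round* begins with $\mathsf{toss}$ at $\mathit{start}$, continues with some action word, and finishes with $\mathsf{end}$. Its outcome is goal, bad or neutral. Observations are constant inside a round. A pure policy therefore chooses each round's word from the earlier outcomes, or else stalls forever and loses. By (1), $\phi$ holds exactly when there are infinitely many goals and finitely many bad outcomes.

Suppose the word consists of $i$ copies of $U_X$ and $j$ copies of $U_Y$. A run that starts on $G_1$ finishes on $G_2$ when exactly one of its $i+j$ tosses gives $T$. The probabilities of the bad and goal outcomes are thus
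$$b=\mu_1x^{2i}+\mu_2y^{2j},\qquad g=f\,x^iy^j,\qquad f=\mu_3\big(i(x^{-1}-1)+j(y^{-1}-1)\big).\tag{2}$$
Every other word has $b\ge\mu_4$.

**Lemma 1.** *The formula $\phi$ is realizable for all $\mu,x,y$.*

*Proof.* Given $i\ge1$, choose $j$ with $yx^i<y^j\le x^i$. Then $b\le x^{2i}$ and $g\ge\mu_3\,y\,(x^{-1}-1)\,i\,x^{2i}$, so $b/g\le c/i$ for a constant $c$. Use $i=2^k$ while waiting for the $k$-th goal. That goal arrives almost surely, after at most $c2^{-k}$ further bad outcomes in expectation. The total number of bad outcomes is almost surely finite. ∎

#### Comparing Nearby Parameters

Fix $\mu$ and a compact box $\Theta\subset(0,1)^2$. For $\theta=(x,y)\in\Theta$ and $0<\eta\le\frac12$, let $\theta'=(x^{1+\eta},y^{1-\eta})$. Primes denote quantities under $\theta'$. Write $\bar b=\max(b,b')$.

The next lemma says that a round can neither separate $\theta$ from $\theta'$ nor reach the goal without a proportionate risk.

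**Lemma 2.** *There is a constant $K$, depending only on $\mu$ and $\Theta$, such that every word satisfies*
$$|g-g'|\le K\bar b\qquad\text{and}\qquad g\le K\bar b/\eta.$$

*Proof.* For words that the checker rejects, any $K\ge1/\mu_4$ works. For the others, set $\alpha=i\ln(1/x)$ and $\beta=j\ln(1/y)$. Then $\alpha'=(1+\eta)\alpha$ and $\beta'=(1-\eta)\beta$. Compactness gives a constant $c$ with
$$f\le c(\alpha+\beta),\qquad |f-f'|\le c\eta(\alpha+\beta).$$

Let $m=\min(\alpha,\beta')$. By (2), $\bar b\ge\min(\mu_1,\mu_2)e^{-2m}$. Put
$$E=\alpha+\beta-2m=|\alpha-\beta'|+\eta\beta.$$
Then $|\alpha-\beta|\le E$, and so
$$\eta(\alpha+\beta)\le2\eta\beta+\eta|\alpha-\beta|\le3E,\qquad \alpha'+\beta'=\alpha+\beta+\eta(\alpha-\beta)\ge2m+E/2.$$
It follows that $\eta g\le3cEe^{-E}e^{-2m}$. By the mean value theorem,
$$|g-g'|\le\big(|f-f'|+f\eta|\alpha-\beta|\big)e^{-2m-E/2}\le3c(E+E^2)e^{-E/2}e^{-2m}.$$
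Both functions of $E$ are bounded on $[0,\infty)$. ∎

Let $W_\sigma(\theta)$ be the probability of a *clean win*: infinitely many goals and no bad outcome at all.

**Lemma 3.** *Let $\kappa=1/(K+1)$. Every pure policy satisfies $W_\sigma(\theta)+W_\sigma(\theta')\le2-\kappa$, however small $\eta$ is.*

*Proof.* Couple the two runs using one uniform variable $\zeta\in[0,1]$ per round. The first run has a goal if $\zeta<g$ and a bad outcome if $\zeta>1-b$. The second uses $g'$ and $b'$. Let $\tau$ be the first round in which either run has a bad outcome or the outcomes differ. Through round $\tau$, both runs use the same words.

Split the event $\tau<\infty$ into $F$, where some run has a bad outcome in round $\tau$, and $D$, where neither does. Summing conditional probabilities over the rounds played gives
$$\Pr(F)=\mathbb E\sum_{t\le\tau}\bar b_t,\qquad \Pr(D)\le\mathbb E\sum_{t\le\tau}|g_t-g_t'|\le K\Pr(F).$$
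Since $D$ and $F$ are disjoint, $\Pr(D)\le1-\kappa$.

The expected number of goals in the first run through round $\tau$ is $\mathbb E\sum_{t\le\tau}g_t\le K/\eta$. So on $\tau=\infty$ there are almost surely only finitely many goals. Up to a null event, both runs win cleanly only on $D$. The sum of their clean-win probabilities is therefore at most $1+\Pr(D)$. ∎

**Lemma 4.** *Every policy has value $0$ for almost every $(\mu,x,y)$.*

*Proof.* By Fubini's theorem it suffices to fix a pure policy $\sigma$, the vector $\mu$, and a box $\Theta$. Suppose $\sigma$ has positive value on a subset of $\Theta$ of positive measure.

Take $\theta$ in this subset. For some $r$, the event "infinitely many goals and no bad outcome after round $r$" has positive probability. By Lévy's zero–one law, its conditional probability exceeds $1-\kappa/2$ after some finite outcome history $h$ of length at least $r$. Thus $W_{\sigma_h}(\theta)>1-\kappa/2$.

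There are countably many histories. So a single $h$ satisfies this inequality on a set of positive measure, and hence on a compact set $\Gamma$ of positive measure.

In logarithmic coordinates, $\theta\mapsto\theta'$ is the linear map $\mathrm{diag}(1+\eta,1-\eta)$. In these coordinates, choose an open set containing $\Gamma$ with measure less than $\frac32|\Gamma|$. For small $\eta$ it also contains the image of $\Gamma$, which has measure $(1-\eta^2)|\Gamma|$. So $\Gamma$ meets its image. This gives $\theta,\theta'\in\Gamma$, contradicting Lemma 3 for $\sigma_h$. ∎

#### Conclusion

An algorithm has countably many possible finite transcripts. Define one policy as follows: draw the algorithm's seed, independently draw a transcript from a fixed distribution of full support, and run the corresponding output. By Lemma 4, this policy has value $0$ for almost all parameters. For those parameters and almost every seed, the output on *every* transcript has value $0$.

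With Lemma 1, this proves the last claim of Theorem 1 and refutes (d). Since (b) implies (d), it also refutes (b). The parameters with floor $1/5$ have positive measure, so (c) fails. There are countably many controllers, so (e) fails by Lemma 4.

For (f), we use a theorem of Gimbert and Oualhadj [2010]: it is undecidable whether a probabilistic finite automaton with rational probabilities accepts words with probability arbitrarily close to $1$. Use such an automaton as the hidden part of a round, with its letters as actions. Let $\mathsf{end}$ lead to $\mathit{goal}$ from accepting states and to $\mathit{bad}$ from the others.

If the supremum is $1$, play in round $k$ a word rejected with probability at most $2^{-k}$. This policy is winning. If the supremum is less than $1$, infinitely many rounds almost surely produce infinitely many bad outcomes, so no policy is winning. Thus (f) fails. ∎

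### 4.2 Proof of Theorem 1: Reverse Direction

Let $\phi\in$ GR(1), with automaton state set $Q$. We first construct a winning controller from the graph alone. We then show how to find one from observations.

#### A Winning Controller

Take the product of the POMDP with the automaton. The agent can compute the automaton state from the labels, so we include it in the observation. The color of a product state is then determined by its observation.

A *belief* is a nonempty set of product states with a common observation. Let $B^{a,o}$ be the set of $a$-successors of $B$ that have observation $o$. For a family $\mathcal F$ of beliefs, we make four definitions.

- An action $a$ is *allowed* at $B$ if every nonempty $B^{a,o}$ belongs to $\mathcal F$.
- A *bet* is a pair of beliefs $(B,C)$ with $C\subseteq B\in\mathcal F$. Let $\mathcal Q_0$ contain the bets of color $0$. Let $\mathcal Q_{i+1}$ contain those $(B,C)\in\mathcal Q_0$ for which some action $a$ allowed at $B$ satisfies $(B^{a,o},C^{a,o})\in\mathcal Q_i$ whenever $C^{a,o}\ne\emptyset$. This decreasing sequence is constant from $L=|Q|\,3^{|S|}$ onward. Bets in $\mathcal Q_L$ are *quiet*. Each quiet bet has a witnessing action that leads only to quiet bets.
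- A *route* is a finite sequence of steps $(s,B)\to(s',B^{a,o})$, where $a$ is allowed at $B$ and $s'$ is an $a$-successor of $s$ with observation $o$.
- The family $\mathcal F$ is *good* if every $B\in\mathcal F$ has an allowed action and, for every $s\in B$, some route leads from $(s,B)$ to a pair $(s',B')$ such that $s'$ has color $2$ or $(B',\{s'\})$ is quiet.

Whether a family is good depends only on the graph.

**Lemma 5.** *Let $\mathcal W$ consist of the beliefs $B$ for which a single policy wins from every state of $B$. Then $\mathcal W$ is good.*

*Proof.* Let $B\in\mathcal W$. Almost every pure policy in a winning mixture wins from all states of $B$. Fix such a pure policy $\sigma$.

Let $h$ be a history possible from $B$ under $\sigma$, and let $B_h$ be the resulting belief. Each state of $B_h$ is reached along $h$ with positive probability from some state of $B$. Acceptance ignores finite prefixes of colors, so $\sigma_h$ wins from all of $B_h$. Hence $B_h\in\mathcal W$, and $\sigma$ plays only allowed actions. Induction on $i$ now gives:

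> $(*)$ If $\emptyset\ne C\subseteq B_h$, and $\sigma_h$ surely shows color $0$ at times $0,\dots,i$ from every state of $C$, then $(B_h,C)\in\mathcal Q_i$.

Suppose the required route from $(s,B)$ does not exist. Run $\sigma$ from $s$. The pairs $(s_t,B_t)$ of state and belief form a route. So color $2$ never occurs, and $(B_t,\{s_t\})$ is never quiet. By $(*)$, after every finite past, color $1$ occurs within $L$ steps with probability at least $p^L$, where $p$ is a floor of the POMDP. Color $1$ therefore occurs infinitely often almost surely, and $\sigma$ loses. This is a contradiction. ∎

**Lemma 6.** *If a good family contains the initial belief, then a controller with at most $|Q|\,3^{|S|}$ memory states is winning in every POMDP with this graph.*

*Proof.* The controller tracks the belief $B$ and may hold a quiet bet $(B,C)$.

- When it holds no bet, it chooses at random between playing an allowed action and placing a quiet bet. Every option has positive probability.
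- When it places or holds a bet, it plays the witnessing action and updates both sets. It drops the bet when $C$ becomes empty.

Its memory consists of an automaton state and two nested subsets of $S$. The true state always lies in $B$, and $B$ stays in the family.

Consider a reachable BSCC of the induced chain. If the controller holds a bet throughout it, every color in it is $0$. This holds even if the true state is outside $C$, because all states of $B$ have the same color.

Otherwise the BSCC contains a configuration with no bet. Following a route, it also contains a configuration $(s',B')$ with no bet in which $s'$ has color $2$ or $(B',\{s'\})$ is quiet. In the latter case, the controller may place that bet. The true state then stays in $C$ forever, so the bet is never dropped and the chain cannot return. That is impossible in a BSCC. So the BSCC contains color $2$.

Every reachable BSCC is thus accepting. ∎

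By Lemmas 5 and 6, $\phi$ is realizable exactly when some good family contains the initial belief. This proves (e) and (f).

#### Finding the Controller

The following test is in the spirit of statistical model checking with a known floor [Daca et al., 2017].

**Lemma 7.** *Suppose the POMDP has at most $n$ states and floor $p$, and a controller has $m$ memory states. Put $R=n|Q|m$ and $\gamma=(p/(|A|m))^R$.*

1. *If the controller is not winning, its value is at most $1-\gamma$.*
2. *A reinforcement-learning algorithm can estimate its value within $\xi$, with probability $1-\delta$, from $O\big(R\gamma^{-1}\xi^{-2}\log(4/\xi)\log(2/\delta)\big)$ samples.*

*Proof.* The induced chain has at most $R$ states, and each possible path of length at most $R$ has probability at least $\gamma$. A controller that is not winning can reach a rejecting BSCC, which proves part 1.

For part 2, let $T=R\lceil\gamma^{-1}\ln(4/\xi)\rceil$. Run the controller for $2T$ steps, and accept if the largest color in the second half is even. Except with probability $2(1-\gamma)^{T/R}\le\xi/2$, the chain enters a BSCC in the first half and shows that component's largest color in the second. The verdict then agrees with that of the infinite run. Average independent episodes and apply Hoeffding's inequality. ∎

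With $\xi=\gamma/3$, Lemma 7 tests whether a controller is winning. Testing the finitely many controllers of the size given by Lemma 6 proves (c).

For (b), enumerate all controllers. In stage $k$, test the first $k$ of them as if $n=k$ and $p=1/k$, with total error probability $2^{-k}$. Output the first one that passes, if any, until the next stage ends. For large $k$ the assumed bounds are true. By the Borel–Cantelli lemma, almost surely every late stage outputs the first winning controller. This completes the proof of Theorem 1. ∎

## 5 Sample Complexity

The two kinds of algorithm learn the same formulas, but at very different costs.

**Theorem 2.** *Let $\phi\in$ GR(1). Consider POMDPs with at most $n$ states and floor $p$ in which $\phi$ is realizable.*

1. *A generative-model algorithm finds a winning controller with probability $1-\delta$ from $n|A|\lceil p^{-1}\ln(n^2|A|/\delta)\rceil$ samples.*
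2. *For $|A|,|O|\le n$, a reinforcement-learning algorithm does so from $(2/p)^{2^{O(n)}}\log(2/\delta)$ samples.*
3. *If $\phi$ is not finitary, every PAC reinforcement-learning algorithm needs $2^{2^{\Omega(n)}}$ samples. This holds already for $|A|,|O|\le n$, $p=1/n$, $\epsilon=1/8$ and $\delta=1/4$.*

The first bound depends on neither $\epsilon$ nor $\phi$. For non-finitary formulas, its dependence on $p$ and $\delta$ matches the lower bound $\log(2\delta)/\log(1-p)$ of Yang et al. [2022].

### 5.1 Upper Bounds

For part 1, sample each state–action pair equally often. Each edge is missed with probability at most $\delta/(n^2|A|)$. Apply Lemma 6 to the observed graph.

For part 2, there are $2^{O(n^3)}$ graphs. Take the controller of Lemma 6 for each graph on which $\phi$ is realizable, and test it by Lemma 7. Here $m\le|Q|3^n$, so $1/\gamma\le(2/p)^{2^{O(n)}}$. ∎

### 5.2 Lower Bound

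A floor lets the learner reach every reachable state with probability at least $p^n$. So we cannot simply make a hazard hard to reach. We instead cancel its effect on the observations.

#### A Cancellation Identity

The actions are the letters $1,\dots,k+1$. We use the standard bitwise check of a binary counter. For $1\le e\le k$, *monitor $e$* holds one bit, initially $0$.

- A letter smaller than $e$ leaves the bit unchanged.
- The letter $e$ requires the bit to be $0$ and sets it to $1$.
- A letter larger than $e$ requires the bit to be $1$ and sets it to $0$.

A word *violates* $e$ if one of these requirements fails. A word has no violation exactly when each letter names the lowest zero bit of the counter, with $k+1$ standing for overflow.

Call a word *complete* if it ends with its only occurrence of $k+1$. Exactly one complete word $w^*$ has no violation. Every word of length $2^k$ over $\{1,\dots,k\}$ has a violation.

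For a complete word $w$ and $1\le e\le k+1$, let $n_e$ count its letters that are at least $e$. Put $t_e=2^{-2^{e-1}}$ and $c_e=t_e^{n_e}$. Then $c_1=2^{-|w|}$ and $c_{k+1}=2^{-2^k}$. If $w$ does not violate $e$, its letters equal to $e$ alternate with its letters larger than $e$. In that case $n_e=2n_{e+1}$, and so $c_e=c_{e+1}$. Telescoping gives
$$2^{-|w|}-\sum_{e\,:\,w\text{ violates }e}(c_e-c_{e+1})=2^{-2^k}.\tag{3}$$

#### POMDP Family

The first action irrevocably selects one of two rooms. In $\mathcal M_i$, room $i$ is *sound* and the other is *faulty*. In either room, the agent observes only whether it is at $\mathit{start}$, inside a round, at $\mathit{goal}$, or at $\mathit{crash}$. The last two end the game.

From $\mathit{start}$, any action begins a round on one of $3k+2$ hidden tracks, chosen uniformly. The letter $k+1$ is processed by the track and then finishes the round. After any other letter, the round is aborted with probability $1/2$. A round that reaches neither $\mathit{goal}$ nor $\mathit{crash}$ returns to $\mathit{start}$. The tracks are as follows.

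- **Prize.** It survives each letter with probability $1/2$. If it survives the complete word, it leads to $\mathit{goal}$.
- **Hazard.** It survives in the same way. If it survives the complete word, it leads to $\mathit{crash}$ in the faulty room. It does nothing in the sound room.
- **Guard $e$**, for $1\le e\le k$. It runs monitor $e$ and crashes immediately on a violation.
- **Mask $(e,d)$**, for $1\le e\le k$ and $d\in\{0,1\}$. It records whether $e$ is violated. It also holds a sign, initially $+1$, which each letter at least $e+d$ flips with probability $(1-t_{e+d})/2$. When the round finishes, it crashes if $e$ was violated and the sign has a prescribed value. That value is $(-1)^d$ in the sound room and $-(-1)^d$ in the faulty room.

There are $O(k)$ states, and the floor is $\Omega(1/k)$. In particular, all flip probabilities lie in $[\frac14,\frac12]$.

Label the states using Fact 2. The initial state spells $w_aw_b$. If $\phi\notin$ Safety, the run spells $w_cw_d^\omega$ from $\mathit{goal}$ onward, and all other states spell $w_b$. Then $\phi$ means "reach $\mathit{goal}$". Otherwise $\phi\notin$ Guarantee, and we spell $w_cw_d^\omega$ from $\mathit{crash}$ onward instead. Then $\phi$ means "avoid $\mathit{crash}$".

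**Lemma 8.** *The formula is realizable in $\mathcal M_1$ and in $\mathcal M_2$, and every policy has $V^\pi_{\mathcal M_1}+V^\pi_{\mathcal M_2}\le3/2$.*

*Proof.* In the sound room, attempting $w^*$ in every round never crashes and reaches $\mathit{goal}$ almost surely.

In the faulty room, each round crashes with probability bounded below, whatever word is planned. If the word is completed within $2^k$ letters, the hazard can crash. If it is not, some guard can crash within those letters. Thus the game ends almost surely. In each round the hazard crashes exactly as often as the prize succeeds, so the value is at most $1/2$ under either labeling.

A pure policy enters the faulty room in one of the two POMDPs. The bound follows by averaging over pure policies. ∎

**Lemma 9.** *For any planned action word, the observations of one round in the two rooms are within total variation distance $2^{-2^k}$.*

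*Proof.* The rooms behave identically until a complete word $w$ finishes, and they give $\mathit{goal}$ the same probability. The expected final sign of mask $(e,d)$ is $c_{e+d}$. For a violated $e$, the crash probabilities of its two masks therefore sum to
$$1+\tfrac12(c_e-c_{e+1})\ \text{ in the sound room},\qquad 1-\tfrac12(c_e-c_{e+1})\ \text{ in the faulty room}.$$
The hazard adds $2^{-|w|}$ in the faulty room. Summed over tracks, the difference is the left side of (3). Choosing the track and avoiding an abort multiply it by a factor less than $1$. ∎

#### Conclusion

Couple an algorithm's executions on $\mathcal M_1$ and $\mathcal M_2$ round by round, with the same seed. With $N$ samples it begins at most $N$ rounds. By Lemma 9, its two outputs agree except with probability $N2^{-2^k}$.

By Lemma 8, no policy is $\frac18$-optimal in both POMDPs. Success probability $\frac34$ in both therefore requires $N2^{-2^k}\ge\frac12$. Taking $k=\lfloor n/c\rfloor$, for a large enough constant $c$ depending on $\phi$, proves part 3. ∎

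## 6 Directions Forward

Theorem 1 assumes that the policy sees the labels and that the task is realizable. Removing either assumption moves the boundary to another class of the hierarchy.

### 6.1 Hide the Labels

Let the label be an arbitrary function of the state. The learner sees labels during training, as it would see rewards, but the output policy does not.

**Theorem 3.** *With hidden labels, each of (b), (e) and (f) in Theorem 1 holds if and only if $\phi\in$ Recurrence.*

*Proof.* For $\phi\in$ Recurrence, use an automaton with colors $\{1,2\}$ and leave its state out of the observation. There are no quiet bets. Lemmas 5 and 6 used observability of colors only for bets, so they still apply, with memory $2^{|S||Q|}$. This is the known belief construction for Büchi objectives [Baier et al., 2012]. Lemma 7 uses labels only during training.

For $\phi\notin$ Recurrence, Fact 1 gives words $u,v_1,v_2$ such that a word in $u\{v_1,v_2\}^\omega$ satisfies $\phi$ exactly when $v_2$ is used finitely often. By taking powers we may assume $|v_1|=|v_2|$, so spelling them reveals nothing through timing.

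Take two copies of either POMDP from Section 4.1, with the same observations and probabilities. The run starts in the first copy. Whenever it leaves $\mathit{goal}$ there, it moves to the second copy with probability $1/2$. After the initial $u$, all states of the first copy spell $v_2$. In the second copy, $\mathit{bad}$ spells $v_2$ and the other states spell $v_1$.

Given an observation sequence with exactly $r$ goals, the run stays in the first copy forever with probability $2^{-r}$. So a policy is winning exactly when it almost surely has infinitely many goals and finitely many bad outcomes. The winning policies are those of Section 4.1, and the arguments there refute (b), (e) and (f). ∎

### 6.2 Drop Realizability

We return to observed labels.

**Theorem 4.** *A formula is PAC-learnable with a floor on all POMDPs, by either kind of algorithm, if and only if it is in Safety.*

*Proof.* For $\phi\in$ Safety, use an automaton with colors $\{0,1\}$ in which color $1$ is absorbing. Let $\mathcal F$ contain all beliefs. Every action is then allowed, and $(*)$ holds for every pure policy. Put $L=|Q|3^n$ and $J=\lceil p^{-L}/\epsilon\rceil$, and let $\sigma$ be pure and $\epsilon$-optimal.

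For some $t\in\{0,L,\dots,(J-1)L\}$, color $1$ first appears in $(t,t+L]$ with probability at most $1/J$. For a history $h$ at time $t$, let $C_h$ contain the states of $B_h$ from which $\sigma_h$ surely shows color $0$ at times $0,\dots,L$. From any other state, color $1$ appears within $L$ steps with probability at least $p^L$. So the probability that $s_t$ has color $0$ but lies outside $C_h$ is at most $p^{-L}/J\le\epsilon$.

By $(*)$, the bet $(B_h,C_h)$ is quiet whenever $C_h\ne\emptyset$. Following $\sigma$ until time $t$ and then playing this bet is thus a $2\epsilon$-optimal controller. Its memory is bounded in terms of the algorithm's inputs. Estimate the values of all controllers of that size by Lemma 7, return the best, and rescale $\epsilon$.

For $\phi\notin$ Safety, again offer two rooms. On entry, a fair hidden bit is drawn. The agent observes coin flips until it chooses to guess the bit. In $\mathcal M_i$, flips have bias $\frac12+\eta$ when the agent is in room $i$ and the bit is $1$. All other flips are fair. By Fact 2, label the states so that $\phi$ means "eventually guess correctly".

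For $0<\eta\le\frac14$, both POMDPs have constant size, a constant floor, and supremum value $1$. In the uninformative room the value is at most $1/2$, so every policy's two values sum to at most $3/2$. Each generative-model sample can be coupled across the two POMDPs except with probability $\eta$. As in Section 5.2, an algorithm needs $N\ge1/(2\eta)$ samples, which is unbounded as $\eta\to0$. ∎

### 6.3 Open Questions

Theorem 2 leaves a large gap between seeing hidden states during training and never seeing them. It is open which intermediate kinds of access give polynomial bounds for GR(1). We also do not know the boundary when the environment contains an adversary, since Lemma 5 relies on fixed transition probabilities.

## 7 Conclusion

When an agent sees the propositions but not the state, a realizable LTL objective can be learned exactly when it is a GR(1) property. Within this class, the transition graph determines a winning finite controller. Finding one takes polynomially many generative-model samples, and in the worst case doubly exponentially many ordinary samples. Outside this class, winning can require a transition parameter to infinite precision, and no algorithm can guarantee even a positive value.
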